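# A Single Proximal Recursion for the Wonham Filter of a Non-reversible Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the hidden Markov chain is reversible, the Wonham filter is known to be the small time-step limit of two alternating proximal steps, taken in two different geometries. We ask whether a given filter is the limit of one proximal step for one Riemannian distance, and whether this requires reversibility. We prove that such a distance exists for every chain with positive transition rates and every injective scalar sensor, once the measurement noise is small enough. This holds even when the prior dynamics oscillates, and so is not a gradient flow in any metric. The conclusion can fail if the noise is large or if one rate vanishes. With two or more measurement channels in general position, only reversible chains admit such a distance at small noise.

## I. Introduction

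Let $X(t)$ be an irreducible continuous time Markov chain on $\{1,\dots,m\}$, $m\ge3$, with rate matrix $Q$. It is observed through
$$\mathrm dZ=h_{X(t)}\,\mathrm dt+\sigma\,\mathrm dW,$$
where $W$ is an independent Wiener process and $\sigma>0$ is constant. The sensor is injective, and we order the states so that $h_1<\dots<h_m$. The posterior row vector $\pi(t)$ solves the Wonham equation [1]
$$\mathrm d\pi=\pi Q\,\mathrm dt+\sigma^{-2}\pi(H-\widehat hI)(\mathrm dZ-\widehat h\,\mathrm dt),\qquad H=\operatorname{diag}(h),\quad \widehat h=\pi h. \tag{1}$$

Following the variational schemes in [3]–[5], Halder and Georgiou [2] obtained (1) by composing two proximal maps. Let $\lambda$ be the step-size and $Y_{k-1}=(Z(k\lambda)-Z((k-1)\lambda))/\lambda$. Their posterior step penalizes $\mathbb E_p(Y_{k-1}-h)^2$ by the Kullback–Leibler divergence, which is not a distance. Their prior step uses a weighted Euclidean distance and requires detailed balance. For their non-reversible example, the prior step has no metric formulation. Two steps are also used for diffusions in [6], which leaves open what overall loss the filter minimizes.

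Our question is whether, for a given model $(Q,h,\sigma)$, the filter is the limit of one recursion
$$p_k\in\operatorname*{arg\,min}_{p}\ \tfrac12d_g^2(p,p_{k-1})+\lambda\big(\Phi_0(p)+Y_{k-1}\Phi_1(p)\big). \tag{2}$$
Here $d_g$ is the distance of a smooth Riemannian metric $g$ on the open simplex, and $\Phi_0,\Phi_1$ are smooth. The data enter as in [2], since $\mathbb E_p(Y-h)^2$ is affine in $Y$ up to a term independent of $p$.

Earlier results point to reversibility. The prior flow is a gradient flow of relative entropy exactly for reversible chains [7]–[9]. Dietert [9] showed that it is not a gradient flow of any functional if $Q$ has a non-real eigenvalue. For smooth data the filter is a selection–mutation equation [10]. The common metrics for selection and mutation known to us are Hofbauer's, for rates depending only on the target state [11], and the round metric of Rayleigh quotient flows [12]. Both require reversibility. In general systems theory, [13] characterizes gradient control systems when the outputs and a connection are prescribed, and [14] constructs a metric for one vector field with a prescribed potential. Our problem has two vector fields, and neither the metric nor the potentials are given.

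We show that accurate scalar measurements remove the need for reversibility. Section II reduces the question to a system of linear differential equations. Section III gives the existence theorem, and Section IV shows that small noise, positive rates and a scalar sensor are all needed. Examples and conclusions follow in Sections V and VI.

*Notations.* We put $\varepsilon=\sigma^2$. The open simplex is identified with the Euclidean space $E=\mathbb R^m/\mathbb R\mathbf 1$ through $x=\log p$. The $e_j$ are the classes of the coordinate vectors, and $\langle x\rangle=1+|x|$. Vector fields, including the constant field $h$, act on functions by differentiation, and $gK$ is the one-form $g(K,\cdot)$. Constants $c,C>0$ are independent of $x$ and of small $\varepsilon$. In Section III and Appendix B, $f=O(w)$ means that $f$ *and each of its derivatives* is bounded by a constant times $w$. Along a curve, derivatives are taken in arclength.

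## II. Main Idea

By Itô's formula, (1) reads
$$\varepsilon\,\mathrm dx=F(x)\,\mathrm dt+h\,\mathrm dZ,\qquad F_j(x)=\varepsilon\sum_iQ_{ij}e^{x_i-x_j}-\tfrac12h_j^2. \tag{3}$$
A *gradient structure* is a smooth Riemannian metric $g$ on $E$ with smooth functions $U,V$ such that
$$gF=\mathrm dU,\qquad gh=\mathrm dV. \tag{4}$$
Convergence of (2) will mean convergence in probability, uniformly on bounded time intervals, as $\lambda\downarrow0$.

**Proposition 1.** *Take $p_k$ in (2) to be the local minimizer near $p_{k-1}$. The recursion converges to (1) from every positive initial condition if and only if*
$$\Phi_0=\varepsilon^{-1}\big(\tfrac14g(h,h)-U\big),\qquad \Phi_1=-\varepsilon^{-1}V \tag{5}$$
*for a gradient structure $(g,U,V)$. The same holds for global minimizers if $g$ is complete, $\Phi_0$ is bounded below, and $|\Phi_1|$ grows at most linearly in $d_g$.*

*Proof.* See Appendix A. ∎

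Every reversible chain has a gradient structure, by a classical argument [12]. The field $F+yh$ is the normalization of the linear flow generated by
$$M(y)=\varepsilon Q-\tfrac12H^2+yH. \tag{6}$$
If $\pi^\infty$ is the stationary law, the variables $p_j/\sqrt{\pi^\infty_j}$ make all the $M(y)$ symmetric. On the unit sphere, $F+yh$ is then the gradient of half the Rayleigh quotient.

Without reversibility this symmetry is unavailable. We use instead that the prior drift of $x_j$ is of size $\varepsilon/p_j$. For small $\varepsilon$ it acts appreciably only on improbable states, which barely influence one another. This gives an explicit solution of (4) up to a small error. Removing the error is delicate along the curve where $F$ and $h$ are parallel, and most delicate where two eigenvalues of $M(y)$ nearly meet.

## III. Proximal Recursion for Small Noise

In this section $Q_{ij}>0$ for all $i\ne j$.

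### A. An Approximate Gradient Structure

Put $q_{ij}=Q_{ij}$ for $i\ne j$, $q_{jj}=1$, and
$$n_j=\sum_iq_{ij}p_i,\qquad P_{ji}=\frac{q_{ij}p_i}{n_j},\qquad \zeta_j=\log\frac{n_j}{p_j}\ge0,\qquad \mu_j=\varepsilon e^{\zeta_j}.$$
The rows $P_j$ are probability vectors, $P_{ji}\asymp p_i$, and $\mu_j\asymp\varepsilon/p_j$. Moreover $F=\mu+b$, where $b_j=\varepsilon(Q_{jj}-1)-h_j^2/2$ is constant.

Let $\gamma_j$ be smooth positive weights on $(0,\infty)$, independent of $\varepsilon$ and equal to $1$ outside a compact set. Define $f_j$ by $f_j''(t)=\gamma_j(\varepsilon e^t)$ and $f_j(0)=f_j'(0)=0$. Set
$$\psi=\sum_jf_j(\zeta_j),\qquad g_0=\operatorname{Hess}\psi,\qquad V_0=h\psi,\qquad U_0=b\psi-\sum_j\int_0^{\mu_j}\gamma_j(t)\,\mathrm dt .$$

**Lemma 1.** *We have $g_0\ge cI$, $g_0h=\mathrm dV_0$, and $g_0,V_0=O(\langle x\rangle)$. Furthermore,*
$$g_0F-\mathrm dU_0=O(\varepsilon\langle x\rangle),\qquad g_0(e_j,e_k)=\gamma_j(\mu_j)\delta_{jk}+O\big(\langle x\rangle(p_j+p_k)\big). \tag{7}$$

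*Proof.* Differentiation gives $\mathrm d\zeta_j(v)=P_jv-v_j$ and
$$g_0=\sum_j\big[\gamma_j(\mu_j)\,\mathrm d\zeta_j^2+f_j'(\zeta_j)\operatorname{Cov}_{P_j}\big],\qquad 0\le f_j'(\zeta_j)=O(\langle x\rangle).$$
Since $P_{ji}\ge cp_i$, we have $\operatorname{osc}(Pv)\le(1-c)\operatorname{osc}v$, where $\operatorname{osc}=\max-\min$. Thus $\operatorname{osc}(Pv-v)\ge c\operatorname{osc}v$, which gives $g_0\ge cI$. Next,
$$g_0F-\mathrm dU_0=\sum_j\big[\gamma_j(\mu_j)(P_j\mu)\,\mathrm d\zeta_j+f_j'(\zeta_j)\operatorname{Cov}_{P_j}(\mu,\cdot)\big],$$
and $P_{ji}\mu_i=O(\varepsilon)$. The other assertions follow directly from the formulas for $g_0$ and $V_0$. ∎

### B. The Exact Gradient Structure

For suitable weights, the error can be removed on the whole open simplex.

**Theorem 1.** *Let $Q_{ij}>0$ for all $i\ne j$, and let $h$ be injective. There is $\sigma_0>0$ such that, for each $0<\sigma<\sigma_0$, the filter has a gradient structure with $g$ complete. With the potentials (5), the recursion (2), minimized over the whole open simplex, converges to the Wonham filter from every positive initial condition.*

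*Proof.* See Appendix B. ∎

**Remark 1.** The identities (4) are exact at each fixed $\sigma<\sigma_0$. The metric depends on $(Q,h,\sigma)$, but not on time, the step-size or the observations. The threshold $\sigma_0$ comes from a compactness argument and is not explicit.

## IV. Obstructions to a Proximal Recursion

By the Perron–Frobenius theorem, $F+yh$ has a unique zero $x^*(y)$. It corresponds to the positive left eigenvector $p$ of $M(y)$, with eigenvalue $\Lambda(y)$. Write $L=DF$. At $x^*(y)$, the map $L$ is induced on $E$ by
$$\operatorname{diag}(p)^{-1}\big(M(y)^\top-\Lambda(y)I\big)\operatorname{diag}(p).$$

**Theorem 2.** *If a gradient structure exists, then $M(y)$ has real spectrum for every real $y$. In particular, none exists*

*(a) for large $\sigma$, if $Q$ has a non-real eigenvalue;*

*(b) for small $\sigma$, if $Q_{m1}=0$ and all other rates are positive;*

*(c) for any $\sigma$, if the transitions form a one-way ring.*

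*Proof.* At $x^*(y)$, the form $g(L\cdot,\cdot)$ is the Hessian of $U+yV$. So $L$ is self-adjoint for $g$, and the spectrum of $M(y)$ is real.

(a) This follows from $M(0)/\varepsilon\to Q$ as $\varepsilon\to\infty$.

(b) Put $d_j=yh_j-h_j^2/2$. At $y_0=(h_1+h_m)/2$ we have $d_1=d_m<d_l$ for $1<l<m$. For $(\varepsilon,y)$ near $(0,y_0)$, the corresponding invariant plane of $M(y)$ is an analytic graph over the coordinates $1,m$ [17]. The implicit function theorem gives $y=y_0+O(\varepsilon)$ for which the restricted $2\times2$ matrix has equal diagonal entries. Its off-diagonal entries are
$$\varepsilon Q_{1m}+O(\varepsilon^2)>0,\qquad \varepsilon^2\sum_{1<l<m}\frac{Q_{ml}Q_{l1}}{d_1-d_l}+O(\varepsilon^3)<0,$$
so its eigenvalues are not real.

(c) The characteristic polynomial is $f(z)=\prod_j(z-M_{jj}(y))-a$ with $a>0$. The indices of the two largest diagonal entries change from $\{1,2\}$ to $\{m-1,m\}$ as $y$ increases. Hence, for some $y$, the second and third largest have a common value $z_0$. There $f<0$, $f'=0$ and $f''\le0$. But a real-rooted polynomial satisfies $f'^2>ff''$ away from its roots. ∎

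Now let $h_j\in\mathbb R^r$, with noise covariance $\sigma^2I$. Replace $h_j^2$ by $|h_j|^2$ and $yh_j$ by $y\cdot h_j$. A gradient structure must make $F$ and all $r$ constant sensor fields gradients.

**Theorem 3.** *Let $r\ge2$ and let all rates be positive. Suppose that no three of the $h_j$ lie on a line and no four on a circle. Gradient structures exist for arbitrarily small $\sigma$ if and only if $Q$ is reversible.*

*Proof.* Sufficiency follows from the Rayleigh quotient argument. For necessity, $M(y)$ must have real spectrum for all $y\in\mathbb R^r$, as in Theorem 2.

Fix three states, say $1,2,3$. By general position, some $y_0$ is equidistant from $h_1,h_2,h_3$ and at a different distance from every other $h_l$. Three eigenvalues of $M(y_0+\varepsilon t)$ then have the form $d+\varepsilon z+o(\varepsilon)$, where $z$ runs over the eigenvalues of $(Q_{ij}+\delta_{ij}\,t\cdot h_j)_{i,j\le3}$. The three points are affinely independent, so the diagonal of this matrix is arbitrary up to a common shift. Its spectrum must therefore be real for every diagonal.

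Put $s_{ij}=\sqrt{Q_{ij}Q_{ji}}$, and take the $i$th diagonal entry to be $s_{ij}s_{ik}/s_{jk}$, where $\{i,j,k\}=\{1,2,3\}$. The characteristic polynomial becomes $z^3-\tau z^2-a$, with $\tau>0$ and
$$a=\big(\sqrt{Q_{12}Q_{23}Q_{31}}-\sqrt{Q_{13}Q_{32}Q_{21}}\big)^2 .$$
It is real-rooted only if $a=0$. (See [16] for a general result of this kind.) Thus every triangle satisfies Kolmogorov's criterion, and detailed balance holds with $\pi_j^\infty/\pi_1^\infty=Q_{1j}/Q_{j1}$. ∎

## V. Examples

*A. Example 1.* Take three states on a ring, with rate $2$ clockwise and rate $1$ counterclockwise. The nonzero eigenvalues of $Q$ are $(-9\pm\mathrm i\sqrt3)/2$, so the prior flow is not a gradient flow. For every injective scalar sensor, the filter is a limit of (2) when $\sigma$ is small, and is not when $\sigma$ is large.

*B. Example 2.* The non-reversible example in [2] has $h=0.01(-1,0,1)$ and the rate matrix below, so Theorem 1 applies to it. However, at $\sigma=0.0025$ and $y=200\varepsilon$,
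$$Q=\begin{bmatrix}-5&3&2\\4&-10&6\\3&4&-7\end{bmatrix},\qquad \frac{M(y)}{\varepsilon}+17I=\begin{bmatrix}2&3&2\\4&7&6\\3&4&4\end{bmatrix}.$$
The second matrix has characteristic polynomial $f=z^3-13z^2+8z-4$, and $f'^2-ff''=-40$ at $z=0$. There is no gradient structure at this noise level, although $Q$ has the real spectrum $\{0,-11\pm2\sqrt2\}$.

## VI. Conclusions

A Wonham filter with positive rates and an accurate scalar sensor is a steepest descent for a single complete Riemannian distance, whether or not the chain is reversible. A second channel in general position restores the need for reversibility. We have not characterized the models that have a gradient structure at intermediate noise. In particular, we do not know whether it suffices that every $M(y)$ have real and simple spectrum.

## Appendix

### A. Proof of Proposition 1

Let $A=-\operatorname{grad}_g\Phi_0$, $B=-\operatorname{grad}_g\Phi_1$ and $\Delta Z=\lambda Y_{k-1}$. Suppose that $x_{k-1}$ lies in a compact set and that $\lambda,\Delta Z$ are small. The objective then has a unique critical point near $x_{k-1}$. It is a local minimizer, and it satisfies $x_{k-1}=\exp_{x_k}(-\lambda A-\Delta Z\,B)$. Expanding at $x_{k-1}$, with $\nabla$ the Levi-Civita connection, we get
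$$x_k-x_{k-1}=\lambda A+\Delta Z\,B+\tfrac12(\Delta Z)^2(DB\,B+\nabla_BB)+O(\lambda^2+\lambda|\Delta Z|+|\Delta Z|^3).$$

By Girsanov's theorem we may take $Z/\sigma$ to be a Wiener process. Replacing $(\Delta Z)^2$ by $\varepsilon\lambda$ produces a martingale error of variance $O(\lambda)$, and the remainders sum to $O(\sqrt\lambda)$ in $L^2$. The Doob–Gronwall estimate for the Euler scheme gives convergence, up to exit from any compact set, to the Stratonovich equation
$$\mathrm dx=\big(A+\tfrac\varepsilon2\nabla_BB\big)\mathrm dt+B\circ\mathrm dZ .$$
Since $B$ is a gradient, $\nabla_BB=\frac12\operatorname{grad}_g\,g(B,B)$. The coefficients therefore agree with (3) exactly when (4) and (5) hold. The filter stays in the open simplex, so the localization can then be removed.

Under the additional hypotheses a global minimizer exists. Comparison with $x_{k-1}$ shows that its distance $d$ from $x_{k-1}$ satisfies $d^2\le C\lambda+C|\Delta Z|(1+d)$. For small $\lambda,\Delta Z$ it is thus the local minimizer. ∎

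### B. Proof of Theorem 1

Put $\kappa=1+\sum_j\mu_j$, and note that $\langle x\rangle\le C\log(\kappa/\varepsilon)$. The symbol $\eta$ denotes $\sqrt\varepsilon\log^C(1/\varepsilon)$, where $C$ may increase finitely many times. Fix a linear form $\nu$ on $E$ with $\nu(h)=1$, and write $K^\perp=K-\nu(K)h$. The *equilibrium curve* is
$$\Gamma=\{x^*(y):y\in\mathbb R\}=\{F^\perp=0\}.$$
Throughout, $\varepsilon$ is taken small after all other constants have been chosen.

#### 1) The equilibrium curve

Define
$$\ell_j(y)=\max_i\big(yh_i-\tfrac12h_i^2\big)-\big(yh_j-\tfrac12h_j^2\big).$$
On $\Gamma$, the sum $\mu_j+b_j+yh_j$ is independent of $j$. Since $\min_j\mu_j\le C\varepsilon$, it follows that
$$|\mu_j-\ell_j(y)|\le C\varepsilon,\qquad \kappa\asymp1+|y|\qquad\text{on }\Gamma. \tag{8}$$

For $x\in E$ and $y\in\mathbb R$, the *local field* is $K(\xi)=(F+yh)(x+\xi)/\kappa(x)$. Explicitly,
$$K(\xi)=K(0)+\sum_j\frac{\mu_j}{\kappa}\Big(\sum_lP_{jl}e^{\xi_l-\xi_j}-1\Big)e_j ,$$
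so local fields lie in a fixed finite-dimensional space.

**Lemma 2.** *Every sequence of local fields with $\varepsilon\to0$ and $K(0)\to0$ has a subsequence converging to*
$$\bar K(\xi)=\sum_{j\notin T}\bar\mu_j\Big(\sum_{l\in T}\bar P_{jl}e^{\xi_l-\xi_j}-1\Big)e_j. \tag{9}$$
*Here $T$ is one index or two consecutive indices. The $\bar\mu_j$, $j\notin T$, are positive, and no three are equal. The $\bar P_j$ are probability vectors on $T$, and some $l_0\in T$ has $\bar P_{jl_0}>0$ for all $j$.*

*Proof.* As in (8), $\mu_j=\ell_j(y)+o(\kappa)$. Along a subsequence, $y\to\bar y\in[-\infty,\infty]$, $p\to\bar p$ and $\mu/\kappa\to\bar\mu$. The vector $\bar\mu$ is a positive multiple of $\ell(\bar y)$, $(h_m-h_j)_j$ or $(h_j-h_1)_j$. Let $T$ be its zero set. Since $p_j\mu_j\le C\varepsilon$, the vector $\bar p$ is supported on $T$. Choose $l_0$ with $\bar p_{l_0}>0$. ∎

The range of $D\bar K(0)$ is spanned by the $e_j$ with $j\notin T$, and together with $h$ it spans $E$. So $\bar K^\perp$ is a submersion at $0$. The eigenvalues of $D\bar K(0)$ are the $-\bar\mu_j$, $j\notin T$, and a simple zero if $|T|=2$. Compactness and the inverse function theorem now give three facts, uniformly for small $\varepsilon$.

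**(G1)** On balls of a fixed radius centered on $\Gamma$, the components of $K^\perp$ and one linear function form a chart. The chart and its inverse have bounded derivatives. Thus $\Gamma$ has a tubular neighborhood of fixed radius, whose projection has bounded derivatives.

**(G2)** Outside any tube of fixed radius, $|F^\perp|\ge c\kappa$. Otherwise Lemma 2, with $y=-\nu(F)$, would produce zeros of $F^\perp$ arbitrarily close to points outside that tube.

**(G3)** With respect to arclength on $\Gamma$,
$$\int_\Gamma\kappa^{-1/2}\le C\log^m(1/\varepsilon),\qquad \Big|\int_{x^*(0)}^{x}\kappa\,\Big|\le C\log^m(1/\varepsilon)\,\kappa(x).$$
To see this, fix $y_1>\max_j|h_j|$. For $|y|\ge y_1$ all limits have $|T|=1$, so $|\mathrm dx^*/\mathrm dy|=|L^{-1}h|\le C/|y|$. The remaining arc lies in a ball of radius $C\log(1/\varepsilon)$, and its length is bounded by a constant times the volume of its tube.

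#### 2) Adjusting the metric at crossings

Call $(j,k)$ a *crossing* if $k\ge j+2$. Put $y_{jk}=(h_j+h_k)/2$. The *level* of the crossing is $\ell_j(y_{jk})=\ell_k(y_{jk})>0$. Limiting eigenvalues can coincide only at the values $y_{jk}$.

Let $T_{jk}$ be the zero set of $\ell(y_{jk})$. We have a *vertex crossing* if $T_{jk}=\{i\}$ and an *edge crossing* if $T_{jk}=\{i,i+1\}$. In the latter case put $s=x_{i+1}-x_i$ and $s_0=\frac12\log(1/\varepsilon)$. Let $\Gamma_{jk}$ be the arc $|y-y_{jk}|\le\delta_0$, where $\delta_0$ is small and fixed. On it, $\kappa\asymp1$ and $p_l\asymp\varepsilon$ for $l\notin T_{jk}$. Finally, set
$$r_{jk}(p)=\frac{q_{jk}\,n_j^2}{q_{kj}\,n_k^2}.$$

**Lemma 3.** *For suitable weights there is a triple $(g,U,V)$ with*
$$g\ge cI,\quad g,V=O(\langle x\rangle),\quad U=U_0+O(1),\quad gh=\mathrm dV,\quad gF-\mathrm dU=O(\sqrt\varepsilon\langle x\rangle).$$
*Along each $\Gamma_{jk}$, the entries $g(e_j,e_j)$ and $g(e_k,e_k)$ are $O(1)$, and $g(e_j,e_k)=O(\eta)$. Moreover,*
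$$g(e_j,e_j)=r_{jk}\,\frac{\mu_k^2}{\mu_j^2}\,g(e_k,e_k)+O(\eta) \tag{10}$$
*on all of $\Gamma_{jk}$ for a vertex crossing, and on its part $|s|\le s_0$ for an edge crossing.*

*Proof.* Each $\ell_j$ is strictly monotone on either side of its zero set. Among crossings of a given level $\ell$, an index therefore has at most one larger and one smaller partner. These crossings form disjoint paths, so we can choose $c_{j,\ell}>0$ such that, for each of them,
$$c_{j,\ell}/c_{k,\ell}=\min\{r_{jk}(p):\operatorname{supp}p\subset T_{jk}\}.$$
Take $\gamma_j(t)=c_{j,\ell}\,t^{-2}$ for $t$ near each level $\ell$. By (7) and (8), the triple $(g_0,U_0,V_0)$ has all the stated properties except (10) at edge crossings. For each edge crossing we add a correction supported in a thin slab.

*Coordinates.* Write $y_0=y_{jk}$ and $\ell_l=\ell_l(y_0)$. Use $s$ and
$$w_l=\frac{\ell_l\,p_l}{\varepsilon(q_{il}p_i+q_{i+1,l}p_{i+1})}-1,\qquad l\ne i,i+1,$$
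on the box $|s|\le s_0+1$, $|w|_\infty\le\frac12$. This chart and its inverse have bounded derivatives. Since $p_i,p_{i+1}\ge c\sqrt\varepsilon$ there,
$$F+y_0h=J+O(\sqrt\varepsilon),\qquad J=-\sum_l\ell_lw_l\,\partial_{w_l}, \tag{11}$$
$$h=(h_{i+1}-h_i)\,\partial_s+\sum_l\beta_l(s)(1+w_l)\,\partial_{w_l}.$$
Here $\beta_l$ is $h_l$ minus a convex combination of $h_i$ and $h_{i+1}$, so $|\beta_l|\ge c$. Applying $\mathrm ds$ and then $\mathrm dw_l$ to (11) shows that $y-y_0$ and $w$ are $O(\sqrt\varepsilon)$ along the part of $\Gamma$ in the box. That part contains $\Gamma_{jk}\cap\{|s|\le s_0\}$.

*Potentials.* Let $\Omega=\{h_a-h_{a'}:1\le a,a'\le m\}$. In the $x$ coordinates, $J$ is a sum of a constant field and multiples of fields $e^{x_a-x_l}e_l$. Grouping them gives $J=\sum_{\omega\in\Omega}J_\omega$, with $J_\omega=O(1)$ and $hJ_\omega=J_\omega(h+\omega)$. Put
$$\Theta(t)=\prod_{\omega\in\Omega}(t+\omega),\qquad \Theta_\omega(t)=\frac{\Theta(t)}{t+\omega},\qquad N=|\Omega|+1.$$
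For any function $\phi$, the pair
$$\tilde V=\Theta(h)\phi,\qquad \tilde U=\sum_\omega J_\omega\Theta_\omega(h)\phi$$
satisfies $h\tilde U=J\tilde V$.

Fix a smooth $\theta\ge0$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\delta>0$ let $\varphi(t)=\theta(\delta\log|t|)\,t^N/N!$. This function is smooth and vanishes for $|t|\ge\delta$. With constants independent of $\delta$,
$$\varphi^{(N)}(0)=1,\qquad \varphi^{(N)}\ge-C\delta,\qquad |\varphi^{(a)}(t)|\le C|t|^{N-a}\quad(0\le a\le N).$$
Let $\ell$ be the level of the crossing, and let $p^s$ be the probability vector on $\{i,i+1\}$ with log-ratio $s$. Put
$$\alpha=\ell^{-2}\big(c_{k,\ell}\,r_{jk}(p^s)-c_{j,\ell}\big)\chi_1(s)\chi_2(w)\ge0 .$$
The cutoffs are $O(1)$, are supported inside the box, and equal $1$ on $|s|\le s_0$ and $|w|_\infty\le\frac14$, respectively. Take
$$\phi=\alpha\,(hw_j)^{2-N}\varphi(w_j),\qquad g_1=\alpha\,\varphi^{(N)}(w_j)\,\mathrm dw_j^2 .$$
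The highest-order terms of $\tilde V$ and $\tilde U$ are $h^{N-1}\phi$ and $Jh^{N-2}\phi$, and $Jw_j=-\ell w_j$. Leibniz's rule therefore gives, uniformly in $\delta$,
$$|\mathrm d\tilde V-g_1h|+|\mathrm d\tilde U|+|g_1J|\le C|w_j|,\qquad |\partial_s\tilde U|\le Cw_j^2. \tag{12}$$

*Tensor.* We find a symmetric $\tilde g$ with
$$\tilde gh=\mathrm d\tilde V,\qquad \tilde gJ=\mathrm d\tilde U,\qquad |\tilde g-g_1|\le C\delta .$$
Where $|w|_\infty>\frac18$, the fields $h$ and $J$ are uniformly independent. The only compatibility condition is $h\tilde U=J\tilde V$, so a correction of $g_1$ linear in the errors (12) suffices.

Where $|w|_\infty<\frac14$, both potentials depend only on $(s,w_j)$, and $h,J$ project to that plane. On the plane define
$$\tilde gh=\mathrm d\tilde V,\qquad \tilde g\,\partial_{w_j}=-\mathrm d\tilde U/(\ell w_j).$$
This is smooth because $w_j^2$ divides $\tilde U$, and symmetric because $h\tilde U=J\tilde V$. By (12), $\tilde g-g_1$ is bounded by $C|w_j|$ on $h$ and on the pair $(\partial_s,\partial_{w_j})$. Since $|\beta_j|\ge c$, all its entries are so bounded. In particular $\tilde g=\alpha\,\mathrm dw_j^2$ at $w_j=0$. Pull this tensor back, and join the two definitions by a partition of unity.

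Now add $(\tilde g,\tilde U-y_0\tilde V,\tilde V)$ to the triple, for each edge crossing. Each $\tilde g$ is at least $-C\delta I$, so we can fix $\delta$ to retain $g\ge cI$. By (11), the added error is $O(\sqrt\varepsilon)$. Along $\Gamma$ we have $\tilde g(e_j,e_j)=\alpha+O(\sqrt\varepsilon)$, and $\tilde g$ annihilates every $e_l$ with $l\notin\{i,i+1,j\}$. Crossings with the same $y_0$ have disjoint indices, so the corrections do not interfere. The choice of $\alpha$ gives (10). ∎

#### 3) An exact symmetrizer along the curve

For any triple with $gh=\mathrm dV$, put $R=gF-\mathrm dU$. Since $F+yh$ vanishes at $x^*(y)$,
$$\mathrm dR(v,v')=g(Lv,v')-g(v,Lv')\qquad\text{at points of }\Gamma. \tag{13}$$

**Lemma 4.** *For the metric of Lemma 3, there is a symmetric tensor $S=O(\eta\kappa^{-1/2})$ along $\Gamma$ such that $L$ is self-adjoint for $G=g+S$.*

*Proof.* The condition is affine in $S$. It suffices to work on overlapping arcs of small fixed length and use a partition of unity.

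By Lemma 2, the spectrum of $L/\kappa$ splits into uniformly separated clusters. These are single real eigenvalues and, on $\Gamma_{jk}$, a pair associated with $(j,k)$. The spectral projections are $O(1)$. By (13) and Sylvester's equation, the blocks of $g$ between different clusters are $O(\sqrt\varepsilon\langle x\rangle/\kappa)$. Set these blocks to zero. Only the pairs remain to be treated.

Let $\Pi$ be the projection for a pair on $\Gamma_{jk}$. There,
$$(L+\mu_l)e_l=\sum_a\varepsilon q_{la}\frac{p_l}{p_a}\,e_a=O(p_l). \tag{14}$$
Integrate the identity
$$(z-L)^{-1}e_l=\frac{e_l+(z-L)^{-1}(L+\mu_l)e_l}{z+\mu_l}$$
around the cluster. This gives $v_j:=\Pi e_j=e_j+O(\varepsilon)$, $v_k:=\Pi e_k=e_k+O(\varepsilon)$, and $\Pi e_l=O(p_l)$ for all other $l$. Applying $\Pi$ to (14), we find the matrix of $L$ in the basis $v_j,v_k$:
$$L_{jj}=-\mu_j+O(\varepsilon),\qquad L_{jk}=\varepsilon q_{kj}\,p_k/p_j+O(\varepsilon^2),$$
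and likewise with $j,k$ exchanged. In this basis, self-adjointness is the single equation
$$G_{jj}L_{jk}-G_{kk}L_{kj}+G_{jk}(L_{kk}-L_{jj})=0. \tag{15}$$

Where (10) holds, take $G_{jk}=0$, $G_{kk}=g(v_k,v_k)$ and $G_{jj}=G_{kk}L_{kj}/L_{jk}$. Since $L_{kj}/L_{jk}=r_{jk}\mu_k^2/\mu_j^2+O(\varepsilon)$, this changes $g$ by $O(\eta)$.

It remains to treat the part $|s|\ge s_0-1$ of an edge crossing. There one of $\mu_i,\mu_{i+1}$ is $O(\varepsilon)$. The other is at least $c\sqrt\varepsilon$, and its logarithm has bounded derivatives. The equilibrium equations give
$$L_{kk}-L_{jj}=\frac{h_k-h_j}{h_{i+1}-h_i}(\mu_i-\mu_{i+1})+O(\varepsilon),$$
so $(L_{kk}-L_{jj})^{-1}=O(\varepsilon^{-1/2})$. Keep the diagonal entries of $g$, and solve (15) for $G_{jk}=O(\sqrt\varepsilon)$. ∎

#### 4) Local solvability

Let $\mathcal I^l$ be the space of smooth functions vanishing to order $l$ on $\Gamma$. The next lemma uses Gromov's idea of inverting an underdetermined linear differential operator by another differential operator [15, §2.3.8].

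**Lemma 5.** *There are $\rho>0$ and $r_0$, independent of small $\varepsilon$, with the following property. Let $K$ be the local field at $(x^*(y),y)$, and let $f\in\mathcal I^2$ be supported in $|\xi|\le\rho/2$. Then there are $u,v$ supported in $|\xi|<\rho$ with*
$$hu-Kv=f,\qquad v\in\mathcal I^2,\qquad u-\nu(K)v\in\mathcal I^3, \tag{16}$$
*and $\|(u,v)\|_{C^r}\le C_r\|f\|_{C^{r+r_0}}$ for all $r$.*

*Proof.* By compactness, it suffices to treat all $K$ close to one limit (9).

*Raising the order of vanishing.* Let $f\in\mathcal I^l$ with $l\ge2$. We first solve (16) up to a remainder in $\mathcal I^{l+1}$.

Suppose that $D\bar K(0)h$ is not a multiple of $h$. Then $h$ is uniformly transverse to $\Gamma$, and there are coordinates $(\tau,z)$ with $\Gamma=\{z=0\}$ and $h=\partial_{z_1}$. By Taylor's formula, $f=\sum_{|a|=l}f_az^a$. Take $v=0$ and $u=\chi\sum_a f_az_1z^a/(a_1+1)$, where the cutoff $\chi$ equals $1$ on the support of $f$.

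Suppose instead that $D\bar K(0)h$ is a multiple of $h$. Its components are $0$ on $T$, and off $T$ they are $\bar\mu_j\sum_l\bar P_{jl}(h_l-h_j)\ne0$. This excludes $|T|=2$ and forces all $\bar\mu_j$, $j\notin T$, to have one value $\bar\mu$. So $m=3$ and $D\bar K(0)=-\bar\mu I$. Write $K^\perp=z\,e$ with $e$ a fixed vector spanning $\ker\nu$. For $v\in\mathcal I^l$ and $u=\nu(K)v$,
$$hu-Kv\equiv\big[h(\nu(K))-l\,\mathrm dz(e)\big]v\pmod{\mathcal I^{l+1}}.$$
The bracket is close to $(l-1)\bar\mu\ne0$, so we take $v$ to be $f$ divided by it.

*Removing the remainder.* Write $K=\sum_{\omega\in\Omega}K_\omega$ with $[h,K_\omega]=\omega K_\omega$. Consider the operators of the form $hD_1-KD_2$, with $D_1,D_2$ differential operators. They form a linear space that contains $h$ and $K$ and is preserved by $[h,\cdot\,]$. By polynomial interpolation it contains each $K_\omega$, with orders bounded in terms of $m$.

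Let $B_a$ run over $h$ and the $K_\omega$. We claim that the vectors $(B_a,\operatorname{div}B_a)$ span $E\times\mathbb R$ near $0$. It is enough to check this for $\bar K$ at $0$. For $\omega\ne0$ the vector is
$$\sum_{h_l-h_j=\omega}\bar\mu_j\bar P_{jl}\,(e_j,-1),\qquad l\in T,\ j\notin T.$$
For $\omega=h_{l_0}-h_j$, it contains $(e_j,-1)$ with a positive coefficient. It contains at most one other term, whose index lies on a fixed side of $j$. This triangular system yields every $(e_j,-1)$ with $j\notin T$. The constant field $\bar K_0=-\sum\bar\mu_je_j$ then yields $(0,1)$, and $(h,0)$ completes the span.

Hence there are functions $t_a=O(1)$ with $\sum t_aB_a=0$ and $\sum t_a\operatorname{div}B_a=-1$. For every $f$,
$$\sum_aB_a(t_af)=\operatorname{div}\Big(f\sum_at_aB_a\Big)-f\sum_at_a\operatorname{div}B_a=f .$$
Thus the identity operator equals $hD_1-KD_2$, where $D_1,D_2$ have $O(1)$ coefficients and order at most some $r_1=r_1(m)$.

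Apply the first construction finitely often, with nested cutoffs, until the remainder $f'$ lies in $\mathcal I^{r_1+3}$. Then add $D_1f'$ to $u$ and $D_2f'$ to $v$. Both additions lie in $\mathcal I^3$, and every step loses a bounded number of derivatives. ∎

#### 5) Removing the error

For a one-form $\vartheta$, put
$$\operatorname{sym}\vartheta=\nu\otimes\vartheta+\vartheta\otimes\nu-\vartheta(h)\,\nu\otimes\nu,$$
so that $(\operatorname{sym}\vartheta)h=\vartheta$. Fix a tube about $\Gamma$ of radius less than $\rho/4$, and a cutoff $\chi$ supported in it and equal to $1$ on a smaller tube.

On the tube, let $\mathcal P\vartheta(x)$ be the integral of $\vartheta$ along $\Gamma$ from $x^*(0)$ to the projection of $x$, and then along the normal segment to $x$. By the homotopy formula, $\vartheta-\mathrm d\mathcal P\vartheta$ vanishes at points of $\Gamma$. It vanishes there to second order if $\mathrm d\vartheta$ vanishes at points of $\Gamma$.

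Start from the triple of Lemma 3. We make five changes, each preserving $gh=\mathrm dV$. The symbol $R=gF-\mathrm dU$ always denotes the current error.

*Step 1.* Add to $U$ the solution of $hu=R(h)$ that vanishes on $\ker\nu$. It is $O(\sqrt\varepsilon\langle x\rangle^2)$, and hence $O(\eta\kappa)$. Now $R(h)=0$ and $R=O(\eta\kappa)$.

*Step 2.* Extend the tensor $S$ of Lemma 4 to the tube by the projection. Put $v=\chi\,\mathcal P(Sh)$, which is $O(\eta)$ by (G3). Add $v$ to $V$, and add $\chi S+\operatorname{sym}(\mathrm dv-\chi Sh)$ to $g$. The change in $g$ equals $S$ on $\Gamma$. By (13), $\mathrm dR$ now vanishes at points of $\Gamma$. Since $F=O(\kappa)$, we still have $R=O(\eta\kappa)$.

*Step 3.* Add $\chi\,\mathcal PR$ to $U$. This is $O(\eta\kappa)$ by (G3). Now the coefficients of $R$ lie in $\mathcal I^2$, and $R(h)$ is supported in the tube.

*Step 4.* Split $R(h)$ by a partition of unity of bounded overlap into pieces $f$, supported in balls of radius $\rho/2$ centered at points $x^*(y)$. Let $\kappa_0$ be the value of $\kappa$ at the center. If $(u',v')$ solves (16) for $f/\kappa_0$, then $h(\kappa_0u'-yv')-Fv'=f$. Summing, we obtain $u=O(\eta\kappa)$ and $v=O(\eta)$ with
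$$hu-Fv=R(h),\qquad v\in\mathcal I^2,\qquad u-\nu(F)v\in\mathcal I^3 .$$
Add $(\operatorname{sym}\mathrm dv,u,v)$ to the triple. The error changes by
$$(\operatorname{sym}\mathrm dv)F-\mathrm du=(F^\perp v)\,\nu-\mathrm d\big(u-\nu(F)v\big)-v\,\mathrm d(\nu(F)),$$
whose coefficients lie in $\mathcal I^2$. So $R=O(\eta\kappa)$ still vanishes to second order on $\Gamma$, and now $R(h)=0$ everywhere.

*Step 5.* In a basis of $\ker\nu$, let $z_i$ be the components of $F^\perp/\kappa$, and $R_i$ those of $R$. We can write
$$R_i/\kappa=\sum_{j,k}t_{ijk}z_jz_k,\qquad t_{ijk}=t_{ikj}=O(\eta).$$
Near $\Gamma$ this follows from Taylor's formula and (G1). Away from $\Gamma$, take $t_{ijk}=R_iz_jz_k/(\kappa|z|^4)$ and use (G2). A partition of unity joins these choices. As in [14, Lemma 4.1], define a symmetric tensor by
$$g'h=0,\qquad g'_{ij}=\sum_k(t_{ijk}+t_{jik}-t_{kij})z_k .$$
Then $g'F=R$ and $g'=O(\eta)$. Subtracting $g'$ from $g$ gives $R=0$.

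The final triple satisfies (4). The five steps changed $g$ by $O(\eta)$, so for small $\varepsilon$ we have $g\ge cI$, and $g$ is complete. Moreover,
$$|V|\le C\langle x\rangle,\qquad U\le C\langle x\rangle-c\sum_j\mu_j+C\eta\kappa .$$
Since $\sum_j\mu_j\ge c\,\varepsilon\,e^{\operatorname{osc}x}$, the function $U$ is bounded above for each small $\varepsilon$. The potentials (5) therefore meet the growth conditions of Proposition 1, which completes the proof. ∎
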